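# STRUCTURED CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION WITH FEW OR SPARSE CONSTRAINTS IN $n^{33/8+o(1)}\log(n/\varepsilon)$ ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal-dual interior-point algorithm for convex quadratic semidefinite optimization. From a well-centered feasible point with barrier parameter one, it takes $O(\log\frac n\varepsilon)$ iterations, each solving $O(n)$ linear systems with a single coefficient matrix. Suppose that the quadratic term is $X\bullet QX$, with $Q$ any positive semidefinite matrix, and that all but $n^{9/8}$ constraint matrices have at most $n^{17/8}$ nonzero entries in total. Then, with probability one, the algorithm uses $n^{33/8+o(1)}\log\frac n\varepsilon$ exact real arithmetic operations. The best earlier exponent known to us is $9/2$.

**Keywords.** Convex quadratic semidefinite optimization, interior-point algorithm, large-update method, block Krylov method, arithmetic complexity.

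**Mathematics Subject Classification.** 90C22, 90C51, 68Q25.

## INTRODUCTION

Write $S^n$ for the space of real symmetric matrices of order $n\ge2$. We study the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\mathcal Q(X):\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\Big\}
$$

and its dual

$$
(D)\qquad \max\Big\{b^Ty-\tfrac12X\bullet\mathcal Q(X):\ \sum_{i=1}^m y_iA_i-\mathcal Q(X)+S=C,\ S\succeq0\Big\}.
$$

Here $C\in S^n$, the $A_i\in S^n$ are linearly independent, and $\mathcal Q$ is a self-adjoint positive semidefinite operator on $S^n$. A term $X\bullet QX$ with a matrix $Q\succeq0$ corresponds to $\mathcal Q(X)=(QX+XQ)/2$.

These problems belong to the monotone complementarity framework of Kojima, Shindoh and Hara [11]. Nie and Yuan [16] treated them by potential reduction. Toh [20] and Toh, Tütüncü and Todd [21] developed inexact path-following methods. Bai, Wang and Luo [1] combined Darvay's direction [3] with full Newton steps and proved the iteration bound $O(\sqrt n\log\frac n\varepsilon)$. Their Newton system has $\Theta(n^2)$ unknowns even if $m=1$. Solving it by fast elimination gives a total cost of $O(n^{2\omega+1/2}\log\frac n\varepsilon)$, where $\omega$ is an exponent of matrix multiplication. Every $\omega>9/4$ is now admissible [17].

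Better bounds come from linear semidefinite optimization. By a Schur complement, the problem of [1] becomes a linear problem of order $O(n)$ with $\Theta(n^2)$ constraints. At this size, the algorithms of Huang *et al.* [10] and Song and Zhang [19] have exponent $9/2$, with polylogarithmic dependence on accuracy and conditioning. The matrix Lee–Sidford barrier [18] saves iterations only when there are fewer constraints than the matrix order, so it does not help here. Thus the known bounds stop at the cost of one dense elimination of order $n^2$.

We go below that cost. Call the data **$(k,\nu)$-structured** if

$$
\mathcal Q(X)=\frac12\sum_{l=1}^p(P_lXQ_l+Q_lXP_l)+\mathcal Q_0(X),
$$

where $p$ is a fixed constant, the $P_l,Q_l\in S^n$ are given, and the operator $\mathcal Q_0$ and the matrices $A_{k+1},\dots,A_m$ are given by lists of $\nu$ nonzero entries in total. The matrices $C,P_l,Q_l,A_1,\dots,A_k$ may be dense and arbitrarily ill-conditioned. Every instance of [1] is $(m,0)$-structured.

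For such data, and from the starting point assumed in [1], our algorithm reaches duality gap $\varepsilon\le1$ in $O(\log\frac n\varepsilon)$ iterations and

$$
O\Big(n^{\zeta}\big(n^{33/8}+kn^3+\nu n^2\big)\log\frac n\varepsilon\Big)
$$

operations, for every fixed $\zeta>0$. This lowers the exponent $9/2$ whenever $k\le n^{3/2-\gamma}$ and $\nu\le n^{5/2-\gamma}$ for a fixed $\gamma>0$.

As in [19], exact real arithmetic, comparisons, scalar square roots and Gaussian samples have unit cost. The operation count holds with probability one. We claim nothing about bit complexity or numerical stability. Also, an iteration solves $O(n)$ linear systems, so the gain is in total work and not in the number of solves.

The method draws on two lines of work. For linear optimization, [24] obtains logarithmically many iterations by recentering through a nonlinear fixed-point equation, and [14] recenters by operator splitting. We use the matrix Chen–Harker–Kanzow–Smale function [2] in a Peaceman–Rachford map [15], and apply Halpern's iteration [9] to that map, as in [23]. Second, Eberly *et al.* [5, 6] represent an inverse through a block Krylov space, and [7] uses such representations for $p$-norm regression. Our contribution is to combine these tools for CQSDO. One Newton matrix serves for a constant-factor reduction of the barrier parameter, and its structure lets rectangular matrix multiplication produce a reusable inverse without forming the matrix.

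Section 1 collects facts on matrices and the central path. Section 2 defines the search directions, and Section 3 states the algorithm. Section 4 proves the bounds, and Section 5 concludes.

We write $E$ for the identity matrix, $A\bullet B=\operatorname{Tr}(A^TB)$, and $\|\cdot\|$ for the Frobenius norm. The symbol $\widetilde O$ hides only powers of logarithms of the dimensions.

## 1. PRELIMINARIES

### 1.1. Matrices and matrix functions

Fix $2<\omega\le5/2$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. A positive definite matrix can then be inverted at the same cost. Fix also $3\le\omega_2\le\omega+1$ such that an $n\times n$ matrix can be multiplied by an $n\times n^2$ matrix in $O(n^{\omega_2})$ operations.

For $Z\in S^n$, define
$$
\varphi(Z)=(Z^2+4E)^{1/2}.
$$

**Lemma 1.1.** *The map $\varphi$ is nonexpansive in the Frobenius norm. The matrices $(\varphi(Z)+Z)/2$ and $(\varphi(Z)-Z)/2$ are positive definite and inverse to each other.*

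*Proof.* Let $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ be orthonormal eigensystems of $Z$ and $Z'$. Since $t\mapsto\sqrt{t^2+4}$ is $1$-Lipschitz,
$$
\|\varphi(Z)-\varphi(Z')\|^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda'_j)\big)^2(u_i^Tu'_j)^2\le\|Z-Z'\|^2 .
$$
The second assertion follows by diagonalizing $Z$. $\square$

**Lemma 1.2.** *Let $E\preceq M\preceq\beta E$ and $0<\eta\le1/2$. In $O(n^\omega\log(\beta/\eta))$ operations one can compute a rational function $Y$ of $M$ with $M^{1/2}\preceq Y\preceq(1+\eta)M^{1/2}$.*

*Proof.* Apply Heron's iteration $Y\leftarrow(Y+MY^{-1})/2$, starting at $Y=M$. Each eigenvalue $r$ of $YM^{-1/2}$ starts in $[1,\sqrt\beta]$, and its next value satisfies
$$
0\le r_+-1=\frac{(r-1)^2}{2r}\le\frac{r-1}2. \qquad\square
$$

We also need a known result on structured inversion. It combines the inverse formula of [12] with the algorithm of [8]; see [5, 6].

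**Lemma 1.3.** *Let $\mathcal H=(M_{i+j})_{i,j=0}^{d-1}$ be a nonsingular block Hankel matrix with $s\times s$ blocks. From $M_0,\dots,M_{2d-2}$ one can compute, in $\widetilde O(ds^\omega)$ operations, a representation*
$$
\mathcal H^{-1}=T_1T_2-T_3T_4,
$$
*where each $T_i$ is block Hankel or block Toeplitz of the same format.*

Multiplication by $T_i$ is a product of matrix polynomials of degree $O(d)$. Hence $\mathcal H^{-1}$ can then be applied to one vector in $\widetilde O(ds^2)$ operations, and to $s$ vectors in $\widetilde O(ds^\omega)$ operations.

### 1.2. The central path

Let $\mathcal F$ be the affine space of pairs $(X,S)$ that satisfy the equations of $(P)$ and $(D)$ for some $y$. Any two such pairs obey
$$
(X-X')\bullet(S-S')=(X-X')\bullet\mathcal Q(X-X')\ge0. \tag{1.1}
$$

We assume that $\mathcal F$ contains a positive definite pair. Then, for each $\mu>0$, it contains a unique positive definite pair with $XS=\mu E$, called the $\mu$-center [11]. Our iterates stay in the wide neighborhood
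$$
\mathcal N(\mu)=\{(X,S)\in\mathcal F:\ X,S\succ0,\ \lambda_{\min}(XS)\ge\mu,\ X\bullet S\le9n\mu\}.
$$

The starting condition in [1] is
$$
\sum_{i=1}^n\Big(1-\sqrt{\lambda_i(X^0S^0)}\Big)^2\le\frac14 \tag{1.2}
$$
for a strictly feasible pair. It puts all eigenvalues of $X^0S^0$ in $[1/4,9/4]$, so it implies $(X^0,S^0)\in\mathcal N(1/4)$.

## 2. THE NEW SEARCH DIRECTIONS

Let $(X,S)\in\mathcal N(\mu)$. We first compute an approximate Nesterov–Todd scaling. Factor $X=LL^T$ and put $M=L^TSL/\mu$, so that $E\preceq M\preceq9nE$. Two applications of Lemma 1.2 with $\eta=1/100$ give a function $F$ of $M$ with
$$
M^{1/4}\preceq F\preceq1.02\,M^{1/4}.
$$
Put $R=LF^{-1}$. The scaled matrices
$$
\bar X=R^{-1}XR^{-T}=F^2,\qquad \bar S=\mu^{-1}R^TSR=F^{-1}MF^{-1}
$$
satisfy
$$
\bar X\succeq0.9E,\qquad \bar S\succeq0.9E,\qquad \bar X\bullet\bar S\le9n. \tag{2.1}
$$
Let $\bar{\mathcal F}$ be the image of $\mathcal F$ under this scaling. The inequality in (1.1) also holds on $\bar{\mathcal F}$. Define
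$$
\bar A_i=R^TA_iR,\qquad \bar{\mathcal Q}(Z)=\mu^{-1}R^T\mathcal Q(RZR^T)R .
$$

For $Y\in S^n$, consider the system
$$
\begin{aligned}
\bar A_i\bullet D_X&=0,\qquad i=1,\dots,m,\\
\sum_{i=1}^m\Delta y_i\bar A_i-\bar{\mathcal Q}(D_X)+D_S&=0,\\
D_X+D_S&=Y-\bar X-\bar S .
\end{aligned}\tag{2.2}
$$
It has a unique solution. Indeed, the first two equations give $D_X\bullet D_S\ge0$. A solution of the homogeneous system therefore has $D_X=D_S=0$, and then $\Delta y=0$ by linear independence.

Consequently $(\bar X+D_X,\bar S+D_S)$ is the unique pair in $\bar{\mathcal F}$ with sum $Y$. Denote its difference by
$$
\rho(Y)=(\bar X+D_X)-(\bar S+D_S).
$$

We seek an approximate fixed point of $T=\rho\circ\varphi$. Let $J=300n$ and $Z'_0=0$. For $j=0,\dots,J-1$, compute $Y_j\in S^n$ and $Z'_{j+1}$ such that
$$
\|Y_j-\varphi(Z'_j)\|\le\frac1{100J},\qquad Z'_{j+1}=\frac{j+1}{j+2}\,\rho(Y_j). \tag{2.3}
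$$
The search direction is the solution of (2.2) for $Y=Y_{J-1}$. We take half of this step:
$$
X_+=X+\tfrac12RD_XR^T,\qquad y_+=y+\tfrac\mu2\Delta y,\qquad S_+=S+\tfrac\mu2R^{-T}D_SR^{-1}. \tag{2.4}
$$

With exact scaling we would have $\bar X=\bar S=V$. Since $\varphi(0)=2E$, the first right-hand side in (2.2) would be $2(E-V)$, the one used in [1]. Thus (2.3) starts from that direction and refines it by changing only the right-hand side.

## 3. THE GENERIC INTERIOR-POINT ALGORITHM

Figure 1 states the method. The solver for (2.2) is constructed in Lemmas 4.6 and 4.7.

> **Input:** an accuracy $\varepsilon>0$, a parameter $\mu^0>0$, and a feasible triple $(X^0,y^0,S^0)$ with $(X^0,S^0)\in\mathcal N(\mu^0)$.
>
> Set $(X,y,S,\mu):=(X^0,y^0,S^0,\mu^0)$.
>
> **While** $X\bullet S>\varepsilon$:
>
> 1. Compute the scaling $R$.
> 2. Prepare a solver for the coefficient matrix of (2.2).
> 3. Perform the $J$ steps (2.3).
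> 4. Update $(X,y,S)$ by (2.4).
> 5. Set $\mu:=2\mu/3$.

Figure 1. Primal-dual algorithm with one Newton matrix per iteration.

## 4. ANALYSIS OF THE ALGORITHM

We first show that the iterates remain in the neighborhood. This part requires no structure in the data. We then count the operations.

**Lemma 4.1.** *The maps $\rho$ and $T$ are nonexpansive, and $T$ has a fixed point $Z^*$ with $\|Z^*\|\le12n$.*

*Proof.* If $(\Delta X,\Delta S)$ is the difference of two pairs in $\bar{\mathcal F}$, then (1.1) gives $\|\Delta X-\Delta S\|\le\|\Delta X+\Delta S\|$. Hence $\rho$ is nonexpansive, and so is $T$ by Lemma 1.1.

Let $(X^*,S^*)\in\bar{\mathcal F}$ be the scaled $\mu$-center, and put $Z^*=X^*-S^*$. Since $X^*S^*=E$, we have $\varphi(Z^*)=X^*+S^*$. Thus $T(Z^*)=Z^*$. By (1.1) and (2.1),
$$
0.9\operatorname{Tr}(X^*+S^*)\le\bar S\bullet X^*+\bar X\bullet S^*\le\bar X\bullet\bar S+n\le10n .
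$$
Finally, $\|Z^*\|\le\operatorname{Tr}(X^*+S^*)\le12n$. $\square$

The next estimate is Lieder's bound [13] for Halpern's iteration. We include a proof by a potential argument of the kind used in [4].

**Lemma 4.2.** *Let $Z_0=0$ and $Z_{j+1}=\frac{j+1}{j+2}T(Z_j)$. Then*
$$
\|Z_j\|\le24n,\qquad \|Z_j-T(Z_j)\|\le\frac{24n}{j+1}.
$$

*Proof.* Induction gives $\|Z_j-Z^*\|\le\|Z^*\|$, which proves the first bound.

Put $g_j=Z_j-T(Z_j)$. Nonexpansiveness implies
$$
\|g_{j+1}-g_j\|^2\le2(g_{j+1}-g_j)\bullet(Z_{j+1}-Z_j).
$$
The recurrence gives
$$
Z_{j+1}-Z_j=-g_j-\frac{Z_{j+1}}{j+1}=-\frac{Z_j+(j+1)g_j}{j+2}.
$$
Use the first expression in the product with $g_{j+1}$ and the second in the product with $g_j$. For $a_j=j\|g_j\|^2+2g_j\bullet Z_j$, this yields
$$
\frac{a_{j+1}}{j+1}\le\frac{a_j}{j+2}.
$$
Since $a_0=0$, every $a_j$ is nonpositive. Nonexpansiveness between $Z_j$ and $Z^*$ also gives $\|g_j\|^2\le2g_j\bullet(Z_j-Z^*)$. Adding this to $a_j\le0$, we obtain
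$$
(j+1)\|g_j\|^2\le-2g_j\bullet Z^*\le24n\|g_j\|. \qquad\square
$$

**Lemma 4.3.** *Let $\tilde X=\bar X+D_X$ and $\tilde S=\bar S+D_S$, where $(D_X,D_S)$ is the search direction. There are $\hat X,\hat S\succ0$ with $\hat X\hat S=E$ such that*
$$
\|\tilde X-\hat X\|\le0.05,\qquad \|\tilde S-\hat S\|\le0.05 .
$$
*Moreover, $\tilde X\bullet\tilde S\le3n$.*

*Proof.* By (2.3) and nonexpansiveness, induction gives
$$
\|Z'_j-Z_j\|\le\frac{j}{100J}. \tag{4.1}
$$
Write $Y=Y_{J-1}$ and $Z=Z_{J-1}$. Then $\|Y-\varphi(Z)\|\le0.01$, and Lemma 4.2 gives
$$
\|\rho(Y)-Z\|\le0.01+\frac{24n}{J}=0.09 .
$$
Set $\hat X=(\varphi(Z)+Z)/2$ and $\hat S=(\varphi(Z)-Z)/2$. By Lemma 1.1, they are positive definite with product $E$. The two distance bounds follow from
$$
\tilde X=\frac{Y+\rho(Y)}2,\qquad \tilde S=\frac{Y-\rho(Y)}2 .
$$

Furthermore, $\|\hat X\|^2+\|\hat S\|^2=\|Z\|^2+2n\le578n^2$, so $\|\hat X\|+\|\hat S\|\le34n$. Therefore
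$$
\tilde X\bullet\tilde S\le n+0.05\cdot34n+0.05^2\le3n. \qquad\square
$$

The matrices $\tilde X$ and $\tilde S$ need not be positive semidefinite. The half step restores positivity.

**Lemma 4.4.** *If $(X,S)\in\mathcal N(\mu)$, then $(X_+,S_+)\in\mathcal N(2\mu/3)$.*

*Proof.* The first two equations of (2.2) show that (2.4) preserves the equations of $(P)$ and $(D)$. In the current scaling, the new matrices are
$$
\bar X_+=\frac{\bar X+\tilde X}2\succeq\frac{0.85E+\hat X}2,\qquad
\bar S_+=\frac{\bar S+\tilde S}2\succeq\frac{0.85E+\hat X^{-1}}2 ,
$$
by (2.1) and Lemma 4.3. In particular, both are positive definite.

For $A,B\succ0$, the product $AB$ is similar to both $A^{1/2}BA^{1/2}$ and $B^{1/2}AB^{1/2}$. Hence $\lambda_{\min}(AB)$ is monotone in each argument, and
$$
\lambda_{\min}(\bar X_+\bar S_+)\ge\min_{x>0}\frac{(0.85+x)(0.85+1/x)}4=\frac{1.85^2}4>\frac23 .
$$
By (1.1), (2.1) and Lemma 4.3,
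$$
\bar X_+\bullet\bar S_+=\frac{\bar X\bullet\bar S+\tilde X\bullet\tilde S}2-\frac{D_X\bullet D_S}4\le6n .
$$
Since $X_+S_+$ is similar to $\mu\bar X_+\bar S_+$, the lemma follows. $\square$

We turn to the linear systems. The next two lemmas follow the construction of [5, 6]. We prove them in the form needed here, with separate costs for single and batched products.

**Lemma 4.5.** *Let $H\succ0$ have order $ds$, and let $U$ consist of $d$ copies of the identity $E_s$ stacked vertically. Put*
$$
\Lambda=\operatorname{diag}(\delta_1E_s,\dots,\delta_dE_s),\qquad B=\Lambda H\Lambda,\qquad K=[U,BU,\dots,B^{d-1}U].
$$
*Then $\det K$ is a nonzero polynomial in $\delta_1,\dots,\delta_d$.*

*Proof.* For $d=1$ we have $K=E_s$. For $d>1$, set $\delta_d=0$. Use primes for the same construction applied to the leading principal submatrix of $H$ of order $(d-1)s$. Then
$$
K=\begin{pmatrix}U'&B'K'\\ E_s&0\end{pmatrix},\qquad \det K=\pm\det B'\det K'.
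$$
The first factor is a nonzero polynomial because $H'\succ0$, and the second is nonzero by induction. $\square$

**Lemma 4.6.** *Let $G$ be symmetric and nonsingular of order $N$, and let $1\le s\le N$. Suppose that $G$ can be applied to one vector in $t_1$ operations and to $s$ vectors in $st_s$ operations, where $t_1,t_s\ge N$. With probability one, after*
$$
\widetilde O(Nt_s+Ns^{\omega-1}) \tag{4.2}
$$
*operations of preprocessing, the following hold.*

*(i) Every system $Gx=h$ can be solved exactly in $\widetilde O(Nt_1/s+Ns)$ operations.*

*(ii) Any $s$ such systems can be solved together at the cost (4.2).*

*Proof.* Let $d=\lceil N/s\rceil$, and append an identity block so that $G$ has order $ds\le2N$. Apply Lemma 4.5 to $H=G^2$, with independent Gaussian $\delta_i$. With probability one, $\Lambda$ and $K$ are nonsingular. In that event
$$
\mathcal H=K^TBK=\big(U^TB^{i+j+1}U\big)_{i,j=0}^{d-1}
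$$
is a positive definite block Hankel matrix, and
$$
G^{-1}=\Lambda K\mathcal H^{-1}K^T\Lambda G. \tag{4.3}
$$

Applying $U$, $U^T$ or $\Lambda$ to a vector costs $O(N)$. The blocks of $\mathcal H$ come from $2d-1$ successive products of $B$ with $s$ vectors, at total cost $O(Nt_s)$. Lemma 1.3 adds $\widetilde O(Ns^{\omega-1})$. This proves (4.2).

The matrix $K$ is never stored. We compute $K^Tv=(U^TB^jv)_{j<d}$ by successive products with $B$, and
$$
K(v_0,\dots,v_{d-1})=\sum_{j<d}B^jUv_j
$$
by Horner's rule. Each takes $O(dt_1)$ operations for one right-hand side and $O(Nt_s)$ for $s$ of them. Adding the cost of applying $\mathcal H^{-1}$ proves (i) and (ii). $\square$

Because (4.3) is a matrix identity, later right-hand sides may depend on earlier solutions.

**Lemma 4.7.** *For $(k,\nu)$-structured data, one iteration takes, with probability one,*
$$
\widetilde O\big(n^{1+\omega_2}+n^{3+\omega/2}+kn^3+\nu n^2\big) \tag{4.4}
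$$
*operations.*

*Proof.* The scaling and the update cost $\widetilde O(n^3)$. By Lemma 4.2 and (4.1), $\|Z'_j\|\le25n$. Thus Lemma 1.2 produces all the $Y_j$ in $\widetilde O(n^{\omega+1})$ operations. Both costs are within (4.4). It remains to solve (2.2) for $J$ successive right-hand sides.

*Products.* Let $\bar{\mathcal A}_0(Z)=(\bar A_i\bullet Z)_{i>k}$, and let $\mathcal I$ be the identity on $S^n$. In the standard orthonormal basis, the matrix
$$
G=\begin{pmatrix}\mathcal I+\bar{\mathcal Q}&\bar{\mathcal A}_0^*\\ \bar{\mathcal A}_0&0\end{pmatrix}
$$
is symmetric of order $N=n(n+1)/2+m-k\le2n^2$. It is nonsingular because $\mathcal I+\bar{\mathcal Q}\succ0$ and $\bar{\mathcal A}_0$ has full row rank.

We form neither $G$ nor the matrices $\bar A_i$ with $i>k$. Instead we use the definition of $\bar{\mathcal Q}$ and the identities
$$
\bar{\mathcal A}_0(Z)=(A_i\bullet RZR^T)_{i>k},\qquad \bar{\mathcal A}_0^*w=R^T\Big(\sum_{i>k}w_iA_i\Big)R .
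$$
A product with $G$ then consists of $O(n^2+\nu)$ scalar operations and a constant number of left or right multiplications by fixed $n\times n$ matrices.

Multiplying $n$ matrices on the left by the same matrix is a single $n\times n$ by $n\times n^2$ product. Right multiplication reduces to this by transposition. Therefore, for every $s\ge n$, we may take
$$
t_1=O(n^\omega+\nu),\qquad t_s=O(n^{\omega_2-1}+\nu). \tag{4.5}
$$

*The dense constraints.* If $k>0$, form $\bar A_1,\dots,\bar A_k$ in $O(kn^3)$ operations, and compute
$$
(W_i,w_i)=G^{-1}(\bar A_i,0),\qquad i=1,\dots,k.
$$
For this, use Lemma 4.6(ii) with block size $s'=\max\{n,k\}$. Since $s'\le n^2$ and $\omega\le5/2$, we have $N(s')^{\omega-1}\le2n^3s'$. By (4.5), the cost is
$$
\widetilde O(n^{1+\omega_2}+\nu n^2+n^4+kn^3),
$$
which is within (4.4).

The equations defining $W_i$ give
$$
\Sigma_{il}:=\bar A_i\bullet W_l=W_i\bullet(\mathcal I+\bar{\mathcal Q})(W_l),\qquad i,l\le k.
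$$
If $\sum_{i\le k}u_iW_i=0$, then $\sum_{i\le k}u_i\bar A_i$ lies in the range of $\bar{\mathcal A}_0^*$, which forces $u=0$. Thus $\Sigma\succ0$. Forming $\Sigma$ by block multiplication and inverting it costs $O(n^2k^{\omega-1})=O(kn^3)$.

*The successive solves.* Put $\Gamma=Y-\bar X-\bar S$ and $(W,w)=G^{-1}(\Gamma,0)$. Substitution shows that the solution of (2.2) is
$$
\begin{aligned}
(\Delta y_i)_{i\le k}&=-\Sigma^{-1}(\bar A_i\bullet W)_{i\le k},\\
\big(D_X,-(\Delta y_i)_{i>k}\big)&=(W,w)+\sum_{i\le k}\Delta y_i(W_i,w_i),\\
D_S&=\Gamma-D_X .
\end{aligned}
$$
Each right-hand side therefore needs one application of $G^{-1}$ and $O((k+1)n^2)$ further operations.

For these applications, use Lemma 4.6 with block size $s=\lceil n^{\omega/2}\rceil$, which lies between $n$ and $N$. Preprocessing costs
$$
\widetilde O\big(n^{1+\omega_2}+\nu n^2+n^{2+\omega(\omega-1)/2}\big).
$$
The last exponent is at most $3+\omega/2$, because $\omega(\omega-2)\le2$. Each application costs
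$$
\widetilde O\big(n^{2+\omega/2}+\nu n^{2-\omega/2}\big).
$$
Summing over the $J=300n$ right-hand sides and using $3-\omega/2\le2$ gives (4.4). $\square$

**Theorem 4.8.** *Let $(X^0,S^0)\in\mathcal N(\mu^0)$ and $0<\varepsilon<X^0\bullet S^0$. The algorithm returns a strictly feasible triple with $X\bullet S\le\varepsilon$ after at most*
$$
\Big\lceil\frac52\log\frac{9X^0\bullet S^0}{\varepsilon}\Big\rceil
$$
*iterations. If the data are $(k,\nu)$-structured, then, with probability one, it uses*
$$
\widetilde O\big(n^{1+\omega_2}+n^{3+\omega/2}+kn^3+\nu n^2\big)\cdot\log\frac{9X^0\bullet S^0}{\varepsilon}
$$
*exact real arithmetic operations. The hidden factors do not depend on the values of the entries of the data.*

*Proof.* We have $n\mu^0\le X^0\bullet S^0$. By Lemma 4.4, the iterate after $\ell$ iterations is strictly feasible and has gap at most
$$
9n\mu^0(2/3)^\ell\le9(2/3)^\ell X^0\bullet S^0 .
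$$
The iteration bound follows from $\log(3/2)>2/5$. Lemma 4.7, with fresh Gaussian samples in each iteration, gives the operation count. $\square$

Both $1+\omega_2$ and $3+\omega/2$ are at most $\omega+2<2\omega$. Thus, for few or sparse constraints, the advantage over dense elimination does not depend on a particular multiplication bound. For example, the bounds $\omega<2.372$ and $\omega_2<3.251$ of [22] give exponent $4.251$, whereas $2\omega$ is about $4.74$.

At present, every $\omega>9/4$ and the value $\omega_2=25/8$ are admissible; see [17] and the bounds collected in [19, Section 1.1 and Fact 2.1]. Substituting them gives the following result.

**Corollary 4.9.** *Let the data be $(k,\nu)$-structured, let the starting pair be strictly feasible and satisfy (1.2), and let $0<\varepsilon\le1$. For every fixed $\zeta>0$, the algorithm takes $O(\log\frac n\varepsilon)$ iterations and, with probability one,*
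$$
O\Big(n^{\zeta}\big(n^{33/8}+kn^3+\nu n^2\big)\log\frac n\varepsilon\Big)
$$
*exact real arithmetic operations. In particular, if $k\le n^{9/8}$ and $\nu\le n^{17/8}$, the cost is*
$$
O\Big(n^{33/8+\zeta}\log\frac n\varepsilon\Big).
$$

The last size condition covers the problem of [1] with any $Q\succeq0$ and up to $n^{9/8}$ dense constraints. It also covers, up to a constant factor, the nearest correlation matrix problem with arbitrary entrywise weights, and linear problems with $\Theta(n^2)$ constraints that each have a bounded number of nonzero entries.

## 5. CONCLUSIONS

From the same starting point as in [1], the algorithm reduces the iteration count from $O(\sqrt n\log\frac n\varepsilon)$ to $O(\log\frac n\varepsilon)$, with one Newton matrix and $O(n)$ solves per iteration. For structured quadratic terms with few or sparse constraints, a whole iteration costs less than one dense elimination of that matrix. In exact arithmetic, the total exponent falls from $9/2$ to $33/8$ when $k\le n^{9/8}$ and $\nu\le n^{17/8}$.

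The analysis gives no improvement over $9/2$ for a general dense operator $\mathcal Q$, or for $n^{3/2}$ or more dense constraints. Extending that range and obtaining a finite-precision version are left open.
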